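# When does a Galton–Watson tree contain an independent one? A sharp threshold for sparse subgraph isomorphism

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine when an infinite Galton–Watson tree with Poisson($\mu$) offspring is a subgraph of an independent one with Poisson($\lambda$) offspring. This happens exactly when $\mu\le\mu_c(\lambda)$. We characterize $\mu_c$ at every $\lambda$ by a moment criterion and show that the transition is discontinuous. For large $\lambda$ we compute $\mu_c$ up to an additive $o(1)$. In particular, $\lambda-\mu_c\sim\sqrt{2\lambda\log\lambda}$.**

**The same value is the threshold for local constraint propagation in the subgraph isomorphism problem on sparse Erdős–Rényi graphs. Above it, propagation identifies almost the whole 2-core of the pattern without error. At or below it, every sound local rule leaves a typical node with linearly many candidates.**

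***Index Terms*—subgraph isomorphism, Galton–Watson trees, tree correlation testing, constraint propagation**

## I. Introduction

The subgraph isomorphism problem asks for a copy of a pattern graph inside a host graph. Maier and Massoulié [1] observed that a random version of it is a special case of asymmetric graph alignment. There the host has mean degree $\lambda$, and the pattern keeps a fraction $s'$ of its edges or nodes. Building on [3], [4], they showed in [2] that likelihood-ratio tests on trees recover part of the copy when $\lambda$ is large and $s'$ exceeds Otter's constant $\alpha\approx0.338$.

That guarantee relies on the pattern being sampled uniformly, and a small likelihood ratio does not prove that a pair of nodes is impossible. Classical solvers [5], [6] discard a pair only when the neighborhood of the pattern node cannot fit into that of the host node. In sparse graphs, their success depends on a basic question: *does a Galton–Watson tree contain an independent Galton–Watson tree of smaller mean?*

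The pattern has unbounded degrees and contains every finite configuration, so obstructions occur at all scales. We prove that the answer is nevertheless positive up to and including a critical mean $\mu_c(\lambda)$, and negative beyond it. As $\lambda\to\infty$,

$$\mu_c(\lambda)=\lambda-\sqrt{2\lambda\big(\log\lambda-2\log\log\lambda-\log(4\pi)+o(1)\big)}.\tag{1}$$

Thus at large degree, likelihood ratios succeed once about a third of the host is kept, while sound local rules need almost all of it.

To our knowledge, this embedding problem has not been solved before. For a deterministic $k$-ary pattern it reduces to a scalar fixed-point equation [7], whose threshold $\lambda-k\sim\sqrt{\lambda\log\lambda}$ also governs the cores of random graphs [8]. A random pattern admits no such reduction. Largest common subtrees of independent trees are studied in [9] in the supercritical case and in [10] in the critical case. Information-theoretic limits of exact subgraph alignment appear in [11].

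Several ideas below come from earlier work. Basu and Sly [12] control the tail of a conditional embedding probability across scales, for random sequences. Our obstruction uses the embedded branching process familiar from first-birth problems [13]. Our treatment of rare subtrees is reminiscent of the Derrida–Retaux recursion [14]. The passage to graphs uses the dangling tree trick of [3], [9].

### A. Random subgraph model

The *host* is $G\sim\mathrm{ER}(n,\lambda/n)$. The *pattern* $G'$ is obtained by keeping either each edge or each node independently with probability $s'$, and then relabeling at random. These are the two models of [1] with $s=1$. Throughout, we set $\mu:=\lambda s'$ and assume $1<\mu\le\lambda$.

### B. Goal: Sound local filtering

**Definition 1.** A *filter of radius $d$* keeps or discards each pair $(i,u)\in V(G')\times V(G)$ as a function of the rooted balls $B_{G'}(i,d)$ and $B_G(u,d)$. It is *sound* if, for all finite graphs $G',G$ and every embedding $\sigma$ of $G'$ into $G$, it keeps all pairs $(i,\sigma(i))$. When $(i,u)$ is kept, $u$ is a *candidate* for $i$.

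Examples are $d$ parallel rounds of Ullmann's refinement [5] or of the neighborhood filtering in [6]. In our model, a node with a single candidate is matched with certainty. We ask when a sound filter can achieve this for a positive fraction of the nodes.

### C. Notations

• We write $\pi_\lambda(k)=e^{-\lambda}\lambda^k/k!$ and $\bar\pi_\lambda(k)=\sum_{j\ge k}\pi_\lambda(j)$.

• Trees are rooted, unordered and locally finite. The truncation of $\tau$ at depth $d$ is $\tau_d$, and the tree of descendants of a node $v$ is $\tau(v)$. The Galton–Watson law with $\mathrm{Poi}(\lambda)$ offspring is $\mathrm{GW}_\lambda$.

• We write $\tau\preceq t$ if some injection from $\tau$ to $t$ preserves the root and the parent relation.

• The *embedding probability* of $\tau$ is $q(\tau):=\mathbb P(\tau\preceq t)$, where $t\sim\mathrm{GW}_\lambda$. By König's lemma, $q(\tau_d)\downarrow q(\tau)$.

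## II. From sparse graphs to tree containment

We use two standard facts, which follow from breadth-first exploration and a first-moment count (cf. [2], [9]).

**Lemma 1.** *Let $d\le c\log n$ with $c\log\lambda<1/2$. The balls of radius $d$ around a fixed number of uniform nodes of $G$ are within total variation distance $o(1)$ of independent $\mathrm{GW}_\lambda$ trees truncated at depth $d$. Moreover, with high probability, every ball of radius $O(\log\log n)$ contains at most one cycle.*

A typical false pair therefore sees a host tree $t$ and a pattern tree $t'$ with law $\mathbb P_0:=\mathrm{GW}_\lambda\otimes\mathrm{GW}_\mu$. A true pair sees trees with $t'\preceq t$.

**Definition 2.** A law $\mathbb P$ of $(t,t')$ is a *planting* if $t'\sim\mathrm{GW}_\mu$ and $t'\preceq t$ almost surely. As in [1], a sequence of tests $\mathcal T_d(t_d,t'_d)\in\{0,1\}$ is *one-sided* for $\mathbb P_0$ against $\mathbb P$ if

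$$\mathbb P_0(\mathcal T_d=1)\to0\quad\text{and}\quad\liminf_d\mathbb P(\mathcal T_d=1)>0.$$

The correlated model of [1] with $s=1$ is one particular planting. The *containment test* outputs 1 when $t'$ reaches depth $d$ and $t'_d\preceq t_d$. Under every planting, its power tends to the survival probability of $t'$. Its type-I-error tends to $\mathbb E[q(t');\,t'\text{ infinite}]$.

## III. Conditions for one-sided containment testing

For $t'\sim\mathrm{GW}_\mu$, define

$$\phi_d(\beta):=\mu\,\mathbb E\big[(\lambda\,q(t'_d))^{-\beta}\big].$$

**Theorem 1.** *The following are equivalent:*

*(i) $q(t')=0$ almost surely on the event that $t'$ is infinite. In other words, the containment test is one-sided.*

*(ii) Against every planting there is a one-sided test.*

*(iii) For some $d\ge1$, one has $\phi_d(\beta)>1$ for all $\beta\in[0,1]$.*

*(iv) $\liminf_d\,\mu^{-d}\log(1/q(t'_d))>0$ almost surely on the event that $t'$ is infinite.*

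### A. Properties of the embedding probability

Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables. For $x_1\le\dots\le x_k$, put

$$F(x_1,\dots,x_k):=\mathbb P(\xi_1+\dots+\xi_i\le x_i\text{ for all }i\le k),$$

and extend $F$ symmetrically. This is the probability that a unit Poisson process on $\mathbb R_+$ has distinct points $u_i\le x_i$. Hence $F$ increases in each argument and decreases when an argument is added.

**Proposition 1.** *Let $\tau^1,\dots,\tau^k$ be the child subtrees of the root of $\tau$. Then*

$$q(\tau)\le\lambda\,q(\tau^1)\,q(\tau\setminus\tau^1),\tag{2}$$

$$q(\tau)\ge F\big(\lambda q(\tau^1),\dots,\lambda q(\tau^k)\big).\tag{3}$$

*Proof.* The child subtrees of the root of $t$ form a Poisson process of intensity $\lambda\,\mathrm{GW}_\lambda$. By the Mecke formula, the right side of (2) is the expected number of children $v$ with $\tau^1\preceq t(v)$ and $\tau\setminus\tau^1\preceq t\setminus t(v)$. This proves (2).

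For (3), give the points independent uniform marks in $[0,1]$. The set $S_i$ of marked trees containing $\tau^i$ has intensity mass $x_i=\lambda q(\tau^i)$. Assume $x_1\le\dots\le x_k$. For $i=1,\dots,k$, scan the unscanned part of $S_i$ by increasing mark, and assign the first point found to $\tau^i$.

The process on the unscanned region remains Poisson. So we can realize the mass scanned at step $i$ as the minimum of $\xi_i$ and the mass available. The latter is at least $x_i-\xi_1-\dots-\xi_{i-1}$. Every step therefore succeeds on the event defining $F$. □

By (2) and (3), $q(\tau)>0$ if and only if all $q(\tau^i)>0$. Thus $\mathbb P(q(t')>0)$ is a fixed point of the generating function of $\mathrm{Poi}(\mu)$. Finite trees have $q>0$, so we obtain a dichotomy:

$$\text{either (i) holds, or }q(t')>0\text{ almost surely.}\tag{4}$$

### B. Proof of Theorem 1

*Proof of (i) ⟺ (ii).* Under (i), use the containment test. If (i) fails, then by (4) the function $\mathbb 1_{t'\preceq t}/q(t')$ is the density of a planting with respect to $\mathbb P_0$. By absolute continuity, vanishing type-I-error forces vanishing power against this planting. □

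*Proof of (i) ⟹ (iii).* Put $\beta_0=\log\mu/\log\lambda$. For $\beta<\beta_0$ we have $\phi_d(\beta)\ge\mu\lambda^{-\beta}>1$. For $\beta_0\le\beta\le1$ we have $\phi_d(\beta)\ge(\mu/\lambda)\,\mathbb E[q(t'_d)^{-\beta_0}]$, which tends to infinity by monotone convergence. □

*Proof of (iii) ⟹ (i).* Let $X=-\log(\lambda q(t'_d))$. If the root of $t'$ has $k$ children, then $q(t'_d)\le\lambda^k/k!$. It follows that $\mathbb Ee^{\beta X}=\infty$ for every $\beta>1$. Since $\phi_d$ is lower semicontinuous on $[0,1]$, there is $\varepsilon>0$ with

$$\mu\inf_{\beta\ge0}\mathbb Ee^{\beta(X-\varepsilon)}>1.$$

For independent copies $X_j$ of $X$, Cramér's theorem [15, Section 2.2] says that $\mathbb P(X_1+\dots+X_m\ge\varepsilon m)^{1/m}$ converges to this infimum. Fix $m$ so large that

$$\mu^m\,\mathbb P(X_1+\dots+X_m\ge\varepsilon m)>1\quad\text{and}\quad\lambda^de^{-\varepsilon m}\le\tfrac12.$$

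For a node $v$ at depth $m+d$ with ancestral line $v_0,\dots,v_{m+d}$, define the side trees $\theta^j=t'(v_j)\setminus t'(v_{j+1})$. *Select* $v$ if

$$\prod_{j<m}\lambda\,q(\theta^j_d)\le e^{-\varepsilon m}.$$

Selection depends only on $t'_{m+d}$. By the Mecke formula, the expected number of selected nodes is $\mu^{m+d}\,\mathbb P(X_1+\dots+X_m\ge\varepsilon m)>1$. Applying (2) along the line gives $q(t')\le\frac12q(t'(v))$ for each selected $v$.

Repeating the selection below each selected node produces a supercritical branching process. When it survives, $q(t')=0$. Now (4) gives (i). □

*Proof of (i) ⟺ (iv).* Clearly (iv) implies (i). The converse follows the amplification argument of [1], [3]. Iterating (2),

$$\log\frac1{q(t'_{d+k})}\ge\sum_{v\text{ at depth }d}\log\frac1{q(t'(v)_k)}-|t'_d|\log\lambda.$$

By (i), we can fix $k$ and $K$ such that $\min\{K,\log(1/q(t'_k))\}$ has mean $\gamma>\frac\mu{\mu-1}\log\lambda$.

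On survival, the Kesten–Stigum theorem gives a random $\omega>0$ such that generation $d$ has size $(1+o(1))\omega\mu^d$. Then $|t'_d|\sim\omega\mu^{d+1}/(\mu-1)$. Hoeffding's inequality given $t'_d$ and the conditional Borel–Cantelli lemma show that the sum is at least $(\gamma-o(1))\omega\mu^d$. This gives (iv). □

### C. The critical value

**Corollary 1.** *For every $\lambda>1$ there is $\mu_c(\lambda)\in[1,\lambda)$ such that the conditions of Theorem 1 hold exactly when $\mu>\mu_c$. Under $\mathbb P_0$, given that both trees are infinite, $t'$ is almost surely isomorphic to a subgraph of $t$ if $\mu\le\mu_c$, and almost surely not otherwise. Moreover,*

$$\mathbb P_0(t'\preceq t)\ge\mu/\lambda\qquad\text{for }1<\mu\le\mu_c.\tag{5}$$

*Proof.* By thinning, the property that $q(t')>0$ almost surely persists when $\mu$ decreases. Condition (iii) is open in $\mu$, because $\phi_d$ is jointly lower semicontinuous in $(\mu,\beta)$. It holds at $\mu=\lambda$ with $d=1$. This gives $\mu_c$.

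Let $\mu\le\mu_c$. For each $d$, some $\beta\in(0,1]$ has $\phi_d(\beta)\le1$. Jensen's inequality gives $\mathbb Eq(t'_d)\ge\mu^{1/\beta}/\lambda\ge\mu/\lambda$, and (5) follows. Given $t'$, the nodes of a generation of $t$ independently root a copy of $t'$ with probability $q(t')>0$. The generation sizes of an infinite $t$ diverge, so a copy exists.

Let $\mu>\mu_c$. Almost surely, no infinite $t'(x)$ satisfies $t'(x)\preceq t(u)$ for any node $u$. Suppose that $f$ embeds $t'$ as a subgraph, and let $v$ be the node whose image is closest to the root of $t$. Then $t'(x)\preceq t(f(x))$ whenever $v\notin t'(x)$. This is a contradiction, since an infinite $t'$ almost surely has two disjoint infinite descendant trees. □

*Remark 1.* Embedding is still possible at $\mu_c$ when $\mu_c>1$, so the transition is discontinuous. By (1) and (5), at large $\lambda$ the probability of a rooted embedding of an infinite pattern jumps from nearly one to zero. Also, $\mu_c\ge\alpha\lambda$ for every $\lambda$, since [2] rules out one-sided tests when $s'\le\alpha$.

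## IV. Location of the threshold

For $0<\mu<\lambda$, set

$$M(\mu,\lambda):=\mathbb E\frac1{q(t'_1)}=\sum_{k\ge0}\frac{\pi_\mu(k)}{\bar\pi_\lambda(k)}.$$

The $k$-th term is at most $e^{\lambda-\mu}(\mu/\lambda)^k$, so $M$ is finite and smooth. It exceeds one and increases with $\mu$. Hence the equation

$$\mu\,M(\mu,\lambda)=\lambda$$

has a unique root $\mu_*(\lambda)\in(0,\lambda)$. Our main theorem says that this depth-one equation determines the threshold.

**Theorem 2.** *As $\lambda\to\infty$, one has $\mu_*(\lambda)-o(1)\le\mu_c(\lambda)\le\mu_*(\lambda)$. In particular, (1) holds.*

*Remark 2.* The following heuristic explains (1). Nodes of very large degree are almost equally rare in both trees. The host has $(\lambda/\mu)^d$ times as many places for such a node at depth $d$. However, each ancestor must also have enough children, which fails with probability about $\mathbb P(\mathrm{Poi}(\lambda)<\mathrm{Poi}(\mu))$. The two effects balance when this probability is $(\lambda-\mu)/\lambda$. The main work is to exclude all other obstructions.

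We need two lemmas, proved in the appendix.

**Lemma 2.** *The following hold.*

*(a) $\mu_*(\lambda)$ has the expansion in (1).*

*(b) The function $u\mapsto M(\mu-3u,\lambda-u)$ is nonincreasing.*

*(c) Let $N\sim\mathrm{Poi}(\mu)$ and $Z_0=1/\bar\pi_{\lambda'}(N)$, where $\mu=\mu_*(\lambda)+O(1)$ and $\lambda'=\lambda+O(1)$. For large $\lambda$, the event $Z_0>\lambda^{0.89}$ implies $N\ge\lambda$, and*

$$\mathbb E[N^2Z_0;\,Z_0>\lambda^{0.89}]\le\lambda^{-0.35},\qquad\mathbb P\Big(Z_0\le1+\frac2{\lambda\log\lambda}\Big)\ge\frac12-o(1).$$

For $w_1,\dots,w_k\ge1$, let $P_k(w)$ be the probability that $k$ independent uniform points of $[0,1]$ can be ordered so that the $i$-th is at most $1/w_i$ for every $i$.

**Lemma 3.** *Let $w_1,\dots,w_k$ be i.i.d. with*

$$1\le w_1\le3\lambda^{0.9},\qquad\mathbb Ew_1\le1+\lambda^{-0.48},\qquad\mathbb P(w_1=1)\ge1/3.$$

*If $\lambda$ exceeds an absolute constant and $k\ge\lambda/2$, then $\mathbb E[1/P_k(w)]\le1+\lambda^{-20}$.*

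### A. Proof of the upper bound

Take $\mu=\mu_*$ and $\lambda'=\lambda$ in Lemma 2(c). Then $\phi_1(\beta)=\mu_*\mathbb E[(Z_0/\lambda)^\beta]$ is convex, with $\phi_1(1)=1$. For $N\ge\lambda$ we have $\log Z_0\le\log(e^\lambda N!)\le N^2$. Therefore

$$\mathbb E[Z_0\log(Z_0/\lambda)]\le-(0.11-o(1))\log\lambda+\lambda^{-0.35}<0.$$

So the left derivative of $\phi_1$ at 1 is negative, and $\phi_1\ge1$ on $[0,1]$. Increasing $\mu$ strictly increases $\phi_1$. Condition (iii) thus holds for all $\mu>\mu_*$. □

### B. Proof of the lower bound

Fix $y\in(0,1)$ and set

$$\mu=\mu_*-6y,\qquad\lambda'=\lambda-2y,\qquad\Theta=\lambda^{0.9},\qquad a=\lambda^{-1.3}.$$

We take $\lambda$ large in terms of $y$. Implicit constants may depend on $y$, but never on the depth. Let $N$ and $Z_0$ be as in Lemma 2(c). Part (b) gives

$$\mathbb EZ_0\le\frac\lambda{\mu_*},\qquad\frac\mu\lambda\,\mathbb EZ_0\le1-\frac{6y}\lambda.\tag{6}$$

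We prove by induction on $d$ that $z=1/q(t'_d)$ satisfies

$$\mathbb Ez\le1+\lambda^{-0.49},\qquad\mathbb P(z\le1+y/\lambda)\ge\tfrac13,\qquad\mathbb E(z-\Theta)_+\le a.\tag{7}$$

The first bound then gives $q(t')>0$ almost surely, so $\mu_c\ge\mu_*-6y$. As $y$ is arbitrary, this proves the theorem.

For $d=0$ we have $z=1$. Assume (7) at depth $d$, and put $z^+=1/q(t'_{d+1})$. The children of the root carry independent copies $z_i$ of $z$. Call a child *hard* if $z_i>2\Theta$, and *soft* otherwise. The two kinds form independent Poisson processes.

*Step 1: Separating hard and soft children.* Apply (3) with $x_i=\lambda/z_i$ in increasing order, so that the $h$ hard children come first. If $\xi_i\le\min(x_i,y)/h$ for all $i\le h$, then the first $h$ constraints hold and $\xi_1+\dots+\xi_h\le y$. Hence

$$\frac1{z^+}\ge\prod_{i\le h}\Big(1-e^{-\min(x_i,y)/h}\Big)\cdot F\big((x_i-y)_{i\text{ soft}}\big).\tag{8}$$

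*Step 2: Soft children.* For a soft child, put $w_i=\max\{1,\lambda'/(x_i-y)\}$. If $z_i\le1+y/\lambda$, then $w_i=1$. Since $z_i\le2\Theta$, we also have $w_i\le z_i+2z_i^2/\lambda$, which gives

$$w_i\le3\Theta\quad\text{and}\quad w_i-1\le2(z_i-1)+2/\lambda.$$

Conditioning on softness lowers the mean of $z_i$. So by (7), the $w_i$ satisfy the assumptions of Lemma 3.

The number of soft children is Poisson with mean at most $\mu$. Add independent fictitious soft children to bring it to $k=\max(N,\lceil\lambda/2\rceil)$. This can only decrease $F$. Given their number, the points of a Poisson process in $[0,\lambda']$ are independent and uniform. The last factor of (8) is therefore at least $1/Z$, where

$$Z:=\frac1{\bar\pi_{\lambda'}(k)\,P_k(w)}.$$

Lemma 3 and the bound $\bar\pi_{\lambda'}(\lceil\lambda/2\rceil)\ge1-e^{-\Omega(\lambda)}$ yield

$$Z\ge Z_0,\qquad\mathbb E(Z-Z_0)\le\lambda^{-10}.\tag{9}$$

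*Step 3: Hard children.* Put $g(z)=(z-\Theta)/\lambda+3/y$. Using $(1-e^{-u})^{-1}\le1+1/u$ in (8), we get

$$z^+\le ZY,\qquad Y:=h^h\prod_{i\le h}g(z_i),$$

with $Y=1$ when $h=0$. The variables $Y$ and $Z$ are independent. By (7), $\mathbb P(z>2\Theta)\le a/\Theta$, so

$$b:=\mu\,\mathbb E[g(z);\,z>2\Theta]\le a+\frac{3\lambda a}{y\Theta}=O(\lambda^{-1.2}).$$

For $j\ge1$, we have $\mathbb E[Y;\,h=j]\le j^jb^j/j!\le(eb)^j$. Hence

$$\mathbb P(h\ge1)\le\mathbb E[Y;\,h\ge1]=O(\lambda^{-1.2}),\qquad\mathbb E[Y;\,h\ge2]=O(\lambda^{-2.4}).\tag{10}$$

*Step 4: Closing the induction.* By (6), (9), (10) and Lemma 2(a),

$$\mathbb Ez^+\le\lambda/\mu_*+O(\lambda^{-1.2})\le1+\lambda^{-0.49}.$$

Next, with probability at least $1/2-o(1)$ we have simultaneously $h=0$, $Z-Z_0\le\lambda^{-2}$ and $Z_0\le1+2/(\lambda\log\lambda)$. On this event, $z^+\le1+y/\lambda$.

For the last bound, write $Y\le3/y+Y'$, where

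$$Y'=\mathbb 1_{h=1}\frac{z_1-\Theta}\lambda+\mathbb 1_{h\ge2}\,Y,\qquad\mathbb EY'\le\frac\mu\lambda a+O(\lambda^{-2.4}).$$

Then

$$(z^+-\Theta)_+\le\Big(\frac{3Z_0}y-\Theta\Big)_++\frac3y(Z-Z_0)+ZY'.$$

The first term vanishes unless $Z_0>\lambda^{0.89}$, so its mean is $O(\lambda^{-2.35})$ by Lemma 2(c). Using (6) and (9), we conclude that

$$\mathbb E(z^+-\Theta)_+\le\Big(1-\frac{6y}\lambda\Big)a+O(\lambda^{-2.35}).$$

Since $6ya/\lambda=6y\lambda^{-2.3}$, the right side is at most $a$. This proves (7) at depth $d+1$. □

## V. Subgraph isomorphism algorithm

The following algorithm replaces the likelihood ratios of MPAlign [3] by Matula's recursion for subtree isomorphism [16]. We write $\partial v$ for the set of neighbors of $v$.

**Algorithm 1** TreeFilter

**Input:** A pattern $G'$, a host $G$ and a depth $d\ge1$.
**Output:** A set of candidates for each pattern node.

- Set $m_0(ij,uv)=1$ for all directed edges $ij$ of $G'$ and $uv$ of $G$.
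- For $r=1,\dots,d-1$, set $m_r(ij,uv)=1$ if some injection $f:\partial j\setminus\{i\}\to\partial v\setminus\{u\}$ has $m_{r-1}(jk,vf(k))=1$ for all $k$. Otherwise set it to 0.
- Keep $(i,u)$ if some injection $f:\partial i\to\partial u$ has $m_{d-1}(ij,uf(j))=1$ for all $j$.

Each update is a bipartite matching problem, so with high probability the running time is $d\,n^{2+o(1)}$. A pair $(i,u)$ is kept exactly when the depth-$d$ tree of non-backtracking walks from $i$ embeds into the one from $u$. In particular, TreeFilter is sound.

**Theorem 3.** *Consider either subsampling model.*

*(a) Let $\mu>\mu_c(\lambda)$ and $d\ge3\log\log n/\log\mu$. With high probability, TreeFilter leaves only the true candidate for all but $o(n)$ nodes of the 2-core of $G'$. If $G'$ is replaced by a copy independent of $G$, then with high probability some node has no candidate, which certifies that no embedding exists.*

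*(b) Let $\mu\le\mu_c(\lambda)$ and $d\le c\log n$ with $c\log\lambda<1/2$. Every sound filter of radius $d$ keeps a uniform pair with probability at least $s'-o(1)$. For every $\varepsilon>0$ there is $\kappa>0$ such that, for large $n$, a uniform pattern node keeps at least $\kappa n$ candidates with probability at least $1-\varepsilon$.*

*Proof of (a).* Identify $G'$ with its true copy in $G$, and let $r=\lceil2\log\log n/\log\mu\rceil$. For $j\in\partial i$, the *branch* $\tau^{ij}$ is the depth-$r$ breadth-first tree from $j$ in $G'-i$. Call it *rare* if $q(\tau^{ij})\le n^{-3}$. Since $\mu^r\ge\log^2n$, Theorem 1(iv) gives

$$\mathbb P\big(t'\text{ reaches depth }r,\ q(t'_r)>n^{-3}\big)\to0.\tag{11}$$

A breadth-first tree in an Erdős–Rényi graph with at most $n$ nodes and density $\lambda/n$ is dominated by $\mathrm{GW}_{\lambda_n}$, where $\lambda_n=-n\log(1-\lambda/n)$. By thinning, it contains a given $\tau$ with at most $n$ nodes with probability at most

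$$(\lambda_n/\lambda)^{|\tau|}q(\tau)=O(q(\tau)).\tag{12}$$

Call $i$ an *anchor* if it has three rare branches and $B_G(i,3r+3)$ is a tree. Suppose that an anchor has a candidate $u\ne i$ at depth $r+1$. Its rare branches are then sent to three distinct neighbors of $u$.

If $\mathrm{dist}_G(i,u)\le2r+2$, at most one branch points toward $u$, and at most one image points toward $i$. Choose a branch for which neither happens. If the distance is larger, the balls of radius $r+1$ around $i$ and $u$ are disjoint. By Lemma 1 we may assume that the second has at most one cycle. Choose a branch whose image lies in an acyclic part attached to $u$ by a single edge.

In both cases, a rare branch $\tau^{ij}$ embeds into the breadth-first tree from some node $v$ in $G-(V(\tau^{ij})\cup\{i,u\})$. Revealing the edge $ij$ and the branch exposes no edge of that graph. By (12), the expected number of such quadruples $(i,j,u,v)$ is

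$$n^4\cdot O(n^{-1})\cdot O(n^{-3})=O(1).$$

Together with (11) and Lemma 1, this shows that, apart from $o(n)$ exceptions, every node with three branches of depth $r$ has a single candidate at depth $r+1$.

Now fix $\varepsilon>0$. An infinite Galton–Watson branch almost surely splits into two infinite ones. By Lemma 1, there is thus a constant $L$ such that all but $\varepsilon n$ nodes $i$ of the 2-core, in expectation, have the following properties:

- The ball $B_G(i,3L)$ is a tree and contains no exceptional node.
- The node $i$ lies on a path of $G'$ between two nodes within distance $L$, each having three branches of depth $r$.

Since $d\ge r+1+L$, any embedding of the walk tree from $i$ sends those two nodes to themselves. It sends the path between them to a non-backtracking walk of the same length, which must be that same path. Hence it fixes $i$. Letting $\varepsilon\to0$ proves the first claim.

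If $G'$ is independent of $G$, then with high probability it has a node with three rare branches. Fix one. A candidate $u$ would give a node $v$ such that one of these branches embeds into the breadth-first tree from $v$ in $G-u$. By (12), this has probability $O(n^2\cdot n^{-3})$. □

*Proof of (b).* If the two balls are trees and the first embeds into the second, a sound filter must keep the pair. Indeed, those two trees could themselves be the pattern and the host. Lemma 1 and (5) now give the first claim.

Let $i$ be uniform, couple its ball with $t'_d$, and let $D$ be the fraction of host nodes whose ball is a tree containing $t'_d$. Lemma 1, applied to $i$ and two uniform host nodes, gives $\mathbb E(D-q(t'_d))^2\to0$. The second claim follows because $q(t'_d)\ge q(t')>0$ almost surely. □

*Remark 3.* The 2-core has linear size since $\mu>1$. So (a) gives one-sided partial alignment in the sense of [1], with no errors at all. For fixed $s'\in(\alpha,1)$ and large $\lambda$, MPAlign succeeds by [2], while (b) shows that every sound filter of the same radius fails.

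## VI. Conclusion and outlook

One value $\mu_c(\lambda)$ decides whether a Poisson tree contains an independent one, whether every planting can be detected, and whether sound local filtering can locate a sparse random subgraph. At large degree, it corresponds to deleting only a fraction $(1+o(1))\sqrt{2\log\lambda/\lambda}$ of the host.

Two questions remain open. Theorem 3(b) covers the radii at which typical balls are trees, which includes those used by MPAlign, but it does not cover propagation run until it stabilizes. Also, at small $\lambda$ we determine $\mu_c$ only through criterion (iii), and we have no closed form.

## Appendix

### A. Proof of Lemma 2

Let $\bar\Phi$ be the standard Gaussian tail. Within $O(\sqrt{\log\lambda})$ standard deviations of the mean, Poisson probabilities, Poisson tails and tails of differences of independent Poisson variables are asymptotic to their Gaussian counterparts. This follows from Stirling's formula and Cramér's moderate deviation theorem [17, Chapter VIII].

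Write $\mu=\lambda-\delta\sqrt\lambda$ and $k=\lambda+x\sqrt\lambda$. For $x\ge0$, the inequality $\log(1-u)\le-u-u^2/2$ gives

$$\frac{\pi_\mu(k)}{\bar\pi_\lambda(k)}\le\frac{\pi_\mu(k)}{\pi_\lambda(k)}\le e^{-x\delta-\delta^2/2}.\tag{13}$$

*(a)* Let $\sqrt{\log\lambda}\le\delta\le2\sqrt{\log\lambda}$, and split the sum

$$M-1=\sum_k\pi_\mu(k)\,\frac{1-\bar\pi_\lambda(k)}{\bar\pi_\lambda(k)}$$

into three ranges. By (13), the terms with $x>\delta$ contribute $O(\sqrt\lambda\,e^{-3\delta^2/2})=O(e^{-\delta^2})$.

For $-\delta/4\le x\le\delta$, the ratio $\pi_\mu(k)/\bar\pi_\lambda(k)$ is

$$O\big(\delta\lambda^{-1/2}e^{-(x+\delta)^2/2+x_+^2/2}\big)=O\big(\delta\lambda^{-1/2}e^{-9\delta^2/32}\big).$$

This range contributes $O(\delta^2e^{-9\delta^2/32})$.

For $x<-\delta/4$, the denominator tends to one uniformly. Thus, for independent Poisson variables,

$$M-1\sim\mathbb P\big(\mathrm{Poi}(\lambda)<\mathrm{Poi}(\mu)\big)\sim\bar\Phi(\delta/\sqrt2)\sim\frac{e^{-\delta^2/4}}{\delta\sqrt\pi}.$$

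The equation for $\mu_*$ reads $M-1=(\lambda-\mu)/\mu\sim\delta/\sqrt\lambda$. Comparing the two sides at the endpoints of our range of $\delta$ shows that the root lies inside it. At the root,

$$e^{\delta^2/2}\sim\frac\lambda{\pi\delta^4}\sim\frac\lambda{4\pi\log^2\lambda},$$

which is the expansion in (1).

*(b)* Termwise differentiation gives $\partial_\mu M=\sum_{k\ge0}A_k$ and $-\partial_\lambda M=\sum_{k\ge1}B_k$, where

$$A_k=\frac{\pi_\mu(k)\pi_\lambda(k)}{\bar\pi_\lambda(k)\bar\pi_\lambda(k+1)},\qquad B_k=\frac{\pi_\mu(k)\pi_\lambda(k-1)}{\bar\pi_\lambda(k)^2}.$$

For $k\le\lambda$ we have $B_k\le A_k$. For $k>\lambda$,

$$\frac{B_k}{A_{k-1}}=\frac\mu k\cdot\frac{\bar\pi_\lambda(k-1)}{\bar\pi_\lambda(k)}\le\frac\mu k\Big(1+\frac k\lambda\Big)\le2.$$

Hence $-\partial_\lambda M\le3\,\partial_\mu M$, as required.

*(c)* Define $\delta$ and $x$ with $\lambda'$ in place of $\lambda$. By (a), $\delta=\sqrt{2\log\lambda}-o(1)$. The inequality $\bar\pi_{\lambda'}(k)<\lambda^{-0.89}$ forces $x\ge(1-o(1))\sqrt{1.78\log\lambda}$, and in particular $k\ge\lambda$. Summing (13) with weight $k^2$ over this range gives at most

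$$\lambda^{5/2-1-2\sqrt{0.89}+o(1)}\le\lambda^{-0.35}.$$

For $k\le\lambda'-\sqrt{2\lambda'(\log\lambda+\log\log\lambda)}$, Chernoff's bound gives $1-\bar\pi_{\lambda'}(k)\le1/(\lambda\log\lambda)$. This cutoff equals $\mu-o(\sqrt\lambda)$, so $N$ lies below it with probability $1/2-o(1)$. □

### B. Proof of Lemma 3

Put $W=3\lambda^{0.9}$ and $\eta=10\lambda^{-0.48}$. Call $i$ *large* if $w_i>10/9$. Since $w\le10(w-1)$ for such values,

$$p:=\mathbb P(1\text{ is large})\le\mathbb E[w_1;\,1\text{ is large}]\le\eta.$$

Let $m$ be the number of large indices and $\ell$ the sum of their values. Let $K=\#\{i:w_i>1\}$.

Sort the values as $w_{(1)}\ge\dots\ge w_{(k)}$, and let $C(x)$ count the uniform points in $[0,x]$. The required ordering exists exactly when $C(1/w_{(i)})\ge i$ for all $i$. It therefore exists on the intersection of

$$\mathcal A=\{C(1/w_{(i)})\ge i\text{ for all }i\le m\}\quad\text{and}\quad\mathcal B=\{C(0.9)\ge K\}.$$

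Given $w$, both events are decreasing in the uniform points. Harris' inequality gives $P_k(w)\ge\mathbb P(\mathcal A\mid w)\,\mathbb P(\mathcal B\mid w)$. When $K\le0.8k$, Hoeffding's inequality gives $\mathbb P(\mathcal B\mid w)\ge1-e^{-k/50}$. We split $\mathbb E[1/P_k]$ into three parts.

*Case 1: $K>0.8k$.* We always have $P_k\ge\prod_iw_i^{-1}$. So this part is at most

$$2^{-0.8k}\Big(\mathbb E\big[w_12^{\mathbb 1_{w_1>1}}\big]\Big)^k\le\Big(2^{-0.8}\big(\tfrac53+2\lambda^{-0.48}\big)\Big)^k=e^{-\Omega(k)}.$$

*Case 2: $K\le0.8k$ and $\ell\le k/2$.* For $i\le m$ we have $iw_{(i)}\le\ell\le k/2$. Thus $i$ is at most half the mean of $C(1/w_{(i)})$, and this mean is at least $k/W$. Chernoff's bound gives $\mathbb P(\mathcal A\mid w)\ge1-ke^{-k/(8W)}$. This part is at most $1+O(ke^{-k/(8W)})$.

*Case 3: $K\le0.8k$ and $\ell>k/2$.* Give each large index its own group of $\lfloor k/m\rfloor\ge k/(2m)$ points. The group of $i$ meets $[0,1/w_i]$ with probability at least $(1+2mw_i/k)^{-1}$. Using also $e^{(\ell-k/2)/W}\ge1$, we obtain

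$$\frac1{P_k}\le2e^{-k/(2W)}\prod_{i\text{ large}}e^{w_i/W}\Big(1+\frac{2mw_i}k\Big).$$

The product has expectation $\sum_{j=0}^k\binom kj(1-p)^{k-j}g_j^{\,j}$, where

$$g_j:=\mathbb E\Big[e^{w_1/W}\Big(1+\frac{2jw_1}k\Big);\,1\text{ is large}\Big]\le p+\frac{2\eta}W+\frac{6j\eta}k\le9\eta.$$

A term with $j\ge25\eta k$ is at most $(9e\eta k/j)^j\le1$. Any other term is at most

$$(1-p+g_j)^k\le\exp\big(2\eta k/W+150\eta^2k\big)=e^{o(k/W)},$$

because $\eta^2W\to0$. This part is therefore at most $2(k+1)e^{-k/(3W)}$.

Altogether, $\mathbb E[1/P_k]\le1+O(ke^{-k/(8W)})$. For $k\ge\lambda/2$ and large $\lambda$, the error is below $\lambda^{-20}$. □
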